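# Regular Castaing Representations of Convex-Valued Multifunctions without Polyhedrality

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multifunctions with nonempty closed convex images in $\mathbb R^n$. For compact images, Dentcheva constructed a Castaing representation which preserves measurability, continuity and Hölder continuity. Its constants depend on the selection, and her differentiability theorem requires polyhedral images. We construct a representation free of these restrictions. If the multifunction is defined on a normed space, is pointwise Lipschitzian at $\bar x$, and is semi-differentiable at the boundary points of its image at $\bar x$, then all selections are Hadamard directionally differentiable at $\bar x$. The images need not be polyhedral or bounded. The same selections inherit every modulus of continuity in the Hausdorff distance, up to the common factor $(1+o(1))\sqrt{2n/\pi}$, which is asymptotically optimal as $n\to\infty$. Examples show that the Steiner selection can lose differentiability, and that generalized Steiner representations need not have a common Lipschitz constant. A joint delta-theorem for the selections follows.

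**Keywords:** Castaing representation, Steiner point, Lipschitz selections, semi-differentiability, delta-theorems

## 1 Introduction

A *Castaing representation* of a multifunction $F:X\rightrightarrows\mathbb R^n$ is a countable family of measurable selections whose values are dense in $F(x)$ for every $x$. Every measurable multifunction with nonempty closed images has one ([3]). In sensitivity analysis one would like the selections to be as regular as $F$ itself.

Dentcheva [5, Theorems 3.4 and 4.1, Corollary 4.6] obtained such a representation for compact convex images by means of generalized Steiner points. Her selections inherit measurability, continuity, and Hölder or Lipschitz continuity, with constants that depend on the selection. They are Hadamard directionally differentiable if $F$ is pointwise Lipschitzian and semi-differentiable, and *all its images are polyhedra*.

Our aim is to remove polyhedrality and, with the same selections, to obtain a common constant of the best possible asymptotic size. Let

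$$L_n=\frac{2\,\Gamma(\frac n2+1)}{\sqrt\pi\,\Gamma(\frac{n+1}2)}\sim\sqrt{\frac{2n}{\pi}},\qquad \Lambda_n=L_n+11L_n^{1/3}.$$

To every $F$ with nonempty closed convex images we assign selections $f_z$, $z\in\mathbb R^n$, such that $f_z(x)=z$ whenever $z\in F(x)$, and

$$\|f_z(x)-f_z(x')\|\le\Lambda_n\,d_{\rm H}(F(x),F(x')).$$

For measurable $F$, those with $z\in\mathbb Q^n$ form a Castaing representation. If $X$ is normed, and $F$ is pointwise Lipschitzian at $\bar x$ and semi-differentiable at $(\bar x,y)$ for all $y\in\operatorname{bd}F(\bar x)$, then every $f_z$ is Hadamard directionally differentiable at $\bar x$. These statements are Theorems 4.3, 5.1 and 5.3. By a theorem of Przesławski and Yost [12], no factor below $L_n$ is possible in general, even for a single selection.

The two kinds of regularity have been studied separately. The parametrizations of Ornelas [10], Łojasiewicz [9] and Aubin and Frankowska [1, Chapter 9] use the Steiner point of the intersection of a set with a ball around $z$. They already give Lipschitz selections through prescribed points, for unbounded images too, with a common factor that is a fixed multiple of $L_n$. The intersection lemma of [1] yields $5L_n$. Our factor is smaller than this only for large $n$, but $\Lambda_n/L_n\to1$. Baier and Farkhi [2] relate the regularity of generalized Steiner selections to regularity of $F$ in the stronger Demyanov distance.

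Differentiability of Steiner selections is treated in [4, 7, 8]. The projection construction of [4] (see also [6]) gives differentiable selections and Castaing representations, but, as noted in [5], it does not preserve the other regularity properties of $F$. We know of no earlier construction which preserves both Lipschitz continuity and semi-differentiability for arbitrary convex images. Example 5.5 shows that the Steiner point does not.

The difficulty is that semi-differentiability gives information at each fixed point of a set, whereas the maximizer in the support function moves with the set. We therefore replace the maximum by levels which cut off caps of prescribed area, an idea related to floating bodies ([15]). The resulting function is inserted into Steiner's formula; that formula is also applied to functions other than support functions in [16]. Finally we intersect with balls as in [1, 9, 10], but use large radii and average over them. Unlike [5], we obtain neither Minkowski additivity nor an integral formula for the derivative.

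## 2 Regular Perturbations of Convex Sets

We write $\mathbb B$ for the closed Euclidean unit ball and $\Sigma$ for the unit sphere. In $\mathbb R^n$, the volume of $\mathbb B$ is $\mathcal V$, and $\omega$ is the surface measure on $\Sigma$. Let $\mathcal C$ be the family of nonempty closed convex subsets of $\mathbb R^n$, and let $\mathcal K=\{K\in\mathcal C:K\subseteq\mathbb B\}$. We put $d(K)=d(0,K)$ and $\sigma(p,K)=\sup_{y\in K}\langle p,y\rangle$.

The Steiner point of a compact set $K\in\mathcal C$ is

$$s(K)=\frac1{\mathcal V}\int_\Sigma p\,\sigma(p,K)\,\omega(dp).$$

It belongs to the relative interior $\operatorname{ri}K$ (see [14]). Since $L_n=\mathcal V^{-1}\int_\Sigma|p_1|\,\omega(dp)\ge1$, every continuous $g:\Sigma\to\mathbb R$ satisfies

$$\Big\|\frac1{\mathcal V}\int_\Sigma p\,g(p)\,\omega(dp)\Big\|\le L_n\max_\Sigma|g|.\tag{1}$$

The Hausdorff distance $d_{\rm H}$ may be infinite. For $\rho>0$ we also use

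$$d_\rho(K,K')=\min\{t\ge0:\ K\cap\rho\mathbb B\subseteq K'+t\mathbb B,\ \ K'\cap\rho\mathbb B\subseteq K+t\mathbb B\}\le d_{\rm H}(K,K').$$

Convergence of sets, and continuity on $\mathcal C$, are understood in the sense of Kuratowski–Painlevé. Lipschitz constants refer to $d_{\rm H}$. We need three facts about nonempty closed convex sets ([13, 4.7, 4.10, 4.15, 4.32]).

1. $K_j\to K$ is equivalent to $d_\rho(K_j,K)\to0$ for all $\rho$, and also to pointwise convergence of the distance functions.
2. If $K_j\to K$, every compact subset of $\operatorname{int}K$ lies in $K_j$ for large $j$.
3. If $K_j\to K$ and $C_j\to C$, and $K$ and $C$ cannot be separated by a hyperplane, then $K_j\cap C_j\to K\cap C$.

**Definition 2.1** *Let $t_j>0$, $t_j\to0$, and let $K_j,K$ be nonempty closed convex sets in a Euclidean space. We call $(K_j)$ a regular perturbation of $K$, with rate $(t_j)$, if*

*(R1) $d_\rho(K_j,K)=O(t_j)$ for every $\rho>0$;*

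*(R2) the limit $D(y)=\lim_j t_j^{-1}(K_j-y)$ exists for every $y\in K$.*

*A real- or vector-valued map $g$ on a family of such sets is r-differentiable at $K$ if $t_j^{-1}(g(K_j)-g(K))$ has a finite limit for every regular perturbation of $K$ in that family.*

Finitely many indices $j$ will always be disregarded. By (R1), the closed convex sets $D(y)$ are nonempty. If $K$ is compact, convexity shows that the $K_j$ are uniformly bounded, so (R1) means $d_{\rm H}(K_j,K)=O(t_j)$. Invertible affine maps preserve regular perturbations.

The first lemma is an intersection estimate of the kind used in [1, 9, 10].

**Lemma 2.2** *If $K,K'\in\mathcal C$ and $\max\{d(K),d(K')\}\le d<\rho$, then*

$$d_{\rm H}(K\cap\rho\mathbb B,K'\cap\rho\mathbb B)\le(1-d^2/\rho^2)^{-1/2}\,d_\rho(K,K').$$

**Proof:** Put $t=d_\rho(K,K')$. Take $x\in K'\cap\rho\mathbb B$ and $y\in K$ with $\|x-y\|\le t$. We may assume $\|y\|>\rho$. Choose $y_0\in K$ with $\|y_0\|\le d$. Let $w$ be the point of $[y_0,y]$ of norm $\rho$, and let $e$ be the unit vector in the direction $y-y_0$. Write

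$$x-w=\alpha e+v,\qquad w=\beta e+v',\qquad v,v'\perp e.$$

Then $\|v\|\le t$, $\|v'\|\le d$ and $\beta\ge\sqrt{\rho^2-d^2}$. If $\alpha\le0$, then $\|x-w\|\le\|x-y\|\le t$. If $\alpha>0$, the inequality $\langle x-w,w\rangle\le0$ gives $\alpha\le td/\beta$, so that $\|x-w\|^2\le t^2\rho^2/(\rho^2-d^2)$. The roles of $K$ and $K'$ are symmetric. $\square$

**Lemma 2.3** *Let $(K_j)$ be a regular perturbation of $K$.*

*(a) If $\rho>d(K)$, then $(K_j\cap\rho\mathbb B)$ is a regular perturbation of $K\cap\rho\mathbb B$.*

*(b) Let $K$ be compact, $\ell$ a linear functional, and $Q$ a compact subset of $\operatorname{int}\ell(K)$. There is a constant $C$ such that*

$$d_{\rm H}(K'\cap\{\ell=u\},K\cap\{\ell=u\})\le C\,d_{\rm H}(K',K)$$

*for all $u\in Q$ and all compact convex $K'$ sufficiently close to $K$. For $u\in Q$, the sets $K_j\cap\{\ell=u\}$ form a regular perturbation of $K\cap\{\ell=u\}$.*

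**Proof:** In (b), there is $\beta>0$ such that both $K$ and $K'$ contain a point with $\ell\ge\max Q+\beta$ and a point with $\ell\le\min Q-\beta$. Given a point of one slice, take a nearest point of the other set and move it towards one of these two points until $\ell=u$. The fraction of the segment needed is at most $\|\ell\|d_{\rm H}(K,K')/\beta$. This proves the estimate. Together with Lemma 2.2, it gives (R1) in both cases.

Let $Z$ be the ball or the hyperplane, and let $y\in K\cap Z$. The sets $t_j^{-1}(Z-y)$ converge to the tangent cone $T_Z(y)$. Moreover,

$$D(y)+\theta(x-y)\subseteq D(y)\qquad(x\in K,\ \theta\ge0).$$

Indeed, if $y_j,x_j\in K_j$ satisfy $t_j^{-1}(y_j-y)\to v$ and $x_j\to x$, then $y_j+\theta t_j(x_j-y_j)\in K_j$ for large $j$.

It follows that in (a) the set $D(y)$ meets $\operatorname{int}T_Z(y)$, and that in (b) the functional $\ell$ is unbounded above and below on $D(y)$. Thus $D(y)$ and $T_Z(y)$ cannot be separated, and fact 3 gives (R2). $\square$

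## 3 Regularized Steiner Points

### 3.1 A Substitute for the Maximum

For $m\ge0$, let $\pi:\mathbb R^m\times\mathbb R\to\mathbb R^m$ be the projection. Let $\mathcal E_m$ consist of the nonempty compact convex sets $E\subseteq\mathbb R^m\times\mathbb R$ with $\pi E\subseteq3\mathbb B$. We call the last coordinate the height, and put

$$\operatorname{top}E=\max\{v:(y,v)\in E\},\qquad E[\kappa]=\pi\{(y,v)\in E:v\ge\operatorname{top}E-\kappa\}.$$

For $a\ge0$ and $b\in\mathbb R$, we write $E'\preceq_{a,b}E$ if for every $(y',v')\in E'$ there is $(y,v)\in E$ with $\|y-y'\|\le a$ and $v'\le v+b$.

**Lemma 3.1** *Let $E\in\mathcal E_m$. Suppose there are $e\in E$ and $C>0$ such that $\|(y,v)-e\|\le C(\operatorname{top}E-v)$ for all $(y,v)\in E$. Then $\operatorname{top}$ is r-differentiable at $E$.*

**Proof:** The point $e$ is the highest point of $E$. Let $(E_j)$ be a regular perturbation, and let $e_j$ be a highest point of $E_j$. It lies within $O(t_j)$ of a point of $E$ of height $\operatorname{top}E-O(t_j)$. Hence $t_j^{-1}(e_j-e)$ is bounded, and its cluster points belong to $D(e)$. Conversely, each point of $D(e)$ is a limit of points of $t_j^{-1}(E_j-e)$. Therefore $t_j^{-1}(\operatorname{top}E_j-\operatorname{top}E)$ converges to the maximal height in $D(e)$. $\square$

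The next theorem is the main step of the paper.

**Theorem 3.2** *For every $m\ge0$ and $\varepsilon\in(0,1]$ there is a function $H:\mathcal E_m\to\mathbb R$ such that:*

*(i) $\operatorname{top}E\le H(E)\le\operatorname{top}E+\varepsilon$;*

*(ii) $E'\preceq_{a,b}E$ implies $H(E')\le H(E)+b+\varepsilon a$;*

*(iii) $H$ is r-differentiable at every $E$ with $E[\varepsilon]\subseteq\operatorname{ri}\pi E$.*

Property (ii) implies that $H$ is $(1+\varepsilon)$-Lipschitzian, and that raising $E$ by $b$ adds $b$ to $H(E)$.

**Proof:** We use induction on $m$. For $m=0$, take $H=\operatorname{top}$ and apply Lemma 3.1. Let $m\ge1$.

*Step 1: construction.* Put

$$\delta=\varepsilon/12,\qquad r_k=2^{-k},\qquad\varepsilon_k=\delta r_k/4\qquad(k\ge1).$$

Let $H_k$ be the function on $\mathcal E_{m-1}$ which the induction hypothesis gives for $\varepsilon_k$. For $1\le i\le m$, let $E^{i,u}$ be the slice $\{(y,v)\in E:y_i=u\}$ with the $i$-th coordinate deleted. Define $\varphi_{ik}(E,u)=H_k(E^{i,u})$, with the value $-\infty$ for an empty slice.

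Let $I_i(E)$ be the range of $y_i$ on $E$. The function $\varphi_{ik}(E,\cdot)$ is bounded on this interval and, by Lemma 2.3(b), continuous in its interior. If $I_i(E)$ has positive length, let $c_{ik}(E)$ be the unique solution $c$ of

$$\int_{\mathbb R}\big(\varphi_{ik}(E,u)-c\big)_+\,du=r_k^2.\tag{2}$$

Otherwise put $c_{ik}(E)=-\infty$. Since $\varphi_{ik}(E,\cdot)\le\operatorname{top}E+\varepsilon_k$,

$$c_{ik}(E)+\eta r_k\le\operatorname{top}E+2\delta r_k\qquad(0\le\eta\le\delta).\tag{3}$$

Let $J_1,J_2,\dots$ enumerate the closed intervals obtained from $[0,\delta]$ by repeated bisection. Their lengths tend to zero, and every point of $[0,\delta]$ lies in infinitely many of them. Define

$$H^\eta(E)=\max\Big\{\operatorname{top}E,\ \sup_{i,k:\ \eta\in J_k}\big(c_{ik}(E)+\eta r_k\big)\Big\},\qquad H(E)=\frac1\delta\int_0^\delta H^\eta(E)\,d\eta.$$

The integrand is a Borel function of $\eta$, and (3) gives (i).

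*Step 2: proof of (ii).* We claim that

$$c_{ik}(E')\le c_{ik}(E)+b+4\delta a\quad\text{if }E'\preceq_{a,b}E,\ \ a<r_k,\ \ c_{ik}(E')\ge\operatorname{top}E'-\delta r_k.\tag{4}$$

A vertical translation reduces the claim to $b=0$, and it suffices to treat $a>0$. Write $r=r_k$, $c'=c_{ik}(E')$, $\varphi=\varphi_{ik}(E,\cdot)$ and $\varphi'=\varphi_{ik}(E',\cdot)$.

We have $\varphi'-c'\le2\delta r$. By (2), the set $U=\{\varphi'>c'\}$ has measure

$$|U|\ge r/(2\delta)\ge6r.$$

Every $u\in U$ is the $i$-th coordinate of a point of $E'[2\delta r]$. Since $E'\preceq_{a,0}E$ and $a<r$, the set $E$ contains a segment $Z$ whose heights are at least $\operatorname{top}E'-2\delta r$ and whose $i$-th coordinates cover an interval $[u_0-2r,u_0+2r]$.

Put $\lambda=a/(2r)<1/2$. Given $(y',v')\in E'$ with $y'_i=u$, choose $(y,v)\in E$ with $\|y-y'\|\le a$ and $v\ge v'$. Then choose $(z,w)\in Z$ with

$$z_i=u_0+(1-\lambda)(u-y_i)/\lambda.$$

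The point $(y'',v'')=(1-\lambda)(y,v)+\lambda(z,w)$ belongs to $E$, and its $i$-th coordinate is $\tilde u=(1-\lambda)u+\lambda u_0$. Furthermore,

$$\|y''-y'\|\le a+6\lambda\le4a/r,\qquad v''\ge v'-2\delta r\lambda=v'-\delta a.$$

Thus $(E')^{i,u}\preceq_{4a/r,\,\delta a}E^{i,\tilde u}$. Property (ii) of $H_k$ yields $\varphi'(u)\le\varphi(\tilde u)+2\delta a$. Consequently,

$$\begin{aligned}\int(\varphi(\tilde u)-c'+4\delta a)_+\,d\tilde u&\ge(1-\lambda)\int_U(\varphi'(u)-c'+2\delta a)\,du\\&\ge(1-\lambda)(r^2+ar)=(1-\lambda)(1+2\lambda)r^2\ge r^2.\end{aligned}$$

This proves (4).

Now let $E'\preceq_{a,b}E$ with arbitrary $a\ge0$. Then $\operatorname{top}E'\le\operatorname{top}E+b$. A term $c_{ik}(E')+\eta r_k$ which exceeds $\operatorname{top}E'$ is estimated by (4) if $a<r_k$. If $a\ge r_k$, it is at most $\operatorname{top}E+b+2\delta a$ by (3). Hence

$$H^\eta(E')\le H^\eta(E)+b+4\delta a,\tag{5}$$

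and (ii) follows.

For the remaining steps, suppose that $E[\varepsilon]\subseteq\operatorname{ri}\pi E$. Let $(E_j)$ be a regular perturbation of $E$ in $\mathcal E_m$, with $d_{\rm H}(E_j,E)\le Ct_j$.

*Step 3: if $c_{ik}(E)\ge\operatorname{top}E-\delta r_k$, then $t_j^{-1}(c_{ik}(E_j)-c_{ik}(E))$ converges.* Write $c=c_{ik}(E)$, $\varphi=\varphi_{ik}(E,\cdot)$ and $\varphi_j=\varphi_{ik}(E_j,\cdot)$.

The interval $I_i(E)$ has positive length, so the $i$-th coordinate maps $\operatorname{ri}\pi E$ into its interior. Choose a compact interval $Q\subseteq\operatorname{int}I_i(E)$ whose interior contains the $i$-th coordinates of $E[\varepsilon]$. For large $j$, all points of $E$ or $E_j$ with $y_i\notin Q$ have height at most $\operatorname{top}E-\varepsilon/2$. Hence $\varphi,\varphi_j\le c-\varepsilon/4$ outside $Q$. On $Q$, Lemma 2.3(b) gives $|\varphi_j-\varphi|=O(t_j)$ uniformly.

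If $\varphi(u)\ge c$, then

$$\operatorname{top}E^{i,u}-\varepsilon_k\ge c-2\varepsilon_k\ge\operatorname{top}E-\varepsilon.$$

A relative interior point of $\pi E$ with $y_i=u$ is a relative interior point of $\pi E\cap\{y_i=u\}$. Therefore $E^{i,u}[\varepsilon_k]\subseteq\operatorname{ri}\pi E^{i,u}$. By Lemma 2.3(b) and the induction hypothesis, $t_j^{-1}(\varphi_j(u)-\varphi(u))$ has a limit $\psi(u)$. For every $\xi\in\mathbb R$, dominated convergence now gives

$$\frac1{t_j}\Big[\int(\varphi_j-c-t_j\xi)_+\,du-r_k^2\Big]\longrightarrow\int_{\{\varphi>c\}}(\psi-\xi)\,du+\int_{\{\varphi=c\}}(\psi-\xi)_+\,du.$$

The set $\{\varphi>c\}$ has positive measure. Thus the right-hand side is continuous and strictly decreasing in $\xi$, and has exactly one zero $\xi_0$. Taking $\xi<\xi_0$ and $\xi>\xi_0$ and comparing with (2), we obtain $t_j^{-1}(c_{ik}(E_j)-c)\to\xi_0$.

*Step 4: if $H^\eta(E)>\operatorname{top}E$, then $t_j^{-1}(H^\eta(E_j)-H^\eta(E))$ converges.* By (3) and (5), the suprema defining $H^\eta(E)$ and $H^\eta(E_j)$, for large $j$, are attained within one finite set of pairs $(i,k)$. Let $P$ be the set of pairs which attain $H^\eta(E)$. If a pair attains $H^\eta(E_j)$ for infinitely many $j$, then (4) shows that it belongs to $P$. Hence, for large $j$,

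$$H^\eta(E_j)-H^\eta(E)=\max_{(i,k)\in P}\big(c_{ik}(E_j)-c_{ik}(E)\big).$$

Step 3 applies to every pair in $P$.

*Step 5: the quotients $t_j^{-1}(H^\eta(E_j)-H^\eta(E))$ converge in measure on*

$$A=\{\eta\in(0,\delta]:H^\eta(E)=\operatorname{top}E\}.$$

We may assume that $A$ contains some $\eta_0$. Let $w_i(\kappa)$ be the length of the range of $y_i$ on $E[\kappa]$. This function is nonnegative and concave on $[0,\infty)$, so $w_i(\kappa)/\kappa$ is nonincreasing.

For each of the infinitely many $k$ with $\eta_0\in J_k$ we have $c_{ik}(E)\le\operatorname{top}E-\eta_0r_k$. With $\kappa=\eta_0r_k/2$, equation (2) gives $\kappa w_i(\kappa)\le r_k^2$; this is trivial if $I_i(E)$ is a point. Hence $w_i(\kappa)\le4\kappa/\eta_0^2$ for arbitrarily small $\kappa$, and therefore for all $\kappa>0$. The hypothesis of Lemma 3.1 follows, and $t_j^{-1}(\operatorname{top}E_j-\operatorname{top}E)$ converges.

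It remains to show that $t_j^{-1}(H^\eta(E_j)-\operatorname{top}E_j)\to0$ in measure on $A$. Fix $N>\max\{C,1\}$ and put

$$A_j=\{\eta\in A:H^\eta(E_j)>\operatorname{top}E_j+2\delta t_j/N\}.$$

For $\eta\in A_j$ there is a pair $(i,k)$ with $\eta\in J_k$ and

$$c_{ik}(E_j)+\eta r_k>\operatorname{top}E_j+2\delta t_j/N.$$

By (3), $r_k>t_j/N$. There are at most $2\log_2N+1$ indices $k$ with $t_j/N<r_k\le Nt_j$, and they tend to infinity with $j$. The total length of their intervals $J_k$ thus tends to zero.

If $r_k>Nt_j$, then (4) with $a=b=Ct_j$, together with $\eta\in A\cap J_k$, gives

$$\operatorname{top}E-3Ct_j\le c_{ik}(E)+\eta r_k\le\operatorname{top}E.$$

This confines $\eta$ to an interval of length $3Ct_j/r_k$. The sum of these lengths over all $i$, and all $k$ with $r_k>Nt_j$, is at most $6mC/N$. We obtain $\limsup_j|A_j|\le6mC/N$. Since $N$ can be arbitrarily large, Step 5 is proved.

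By (5), the quotients in Steps 4 and 5 are bounded uniformly in $\eta$ and $j$. Their integrals over $[0,\delta]$ therefore converge, which is (iii). $\square$

### 3.2 A Selector on Subsets of the Unit Ball

To apply Theorem 3.2 to a support function, we enlarge the set slightly about one of its points. That point is then determined by a fixed point equation.

**Theorem 3.3** *For every $\gamma>0$ there are maps $\tilde s:\mathcal K\to\mathbb R^n$ and $\Delta:\mathcal K\to\mathbb R$, r-differentiable at every $K\in\mathcal K$, such that:*

*(a) $\tilde s(K)\in\operatorname{ri}K$, and $\tilde s$ is $(L_n+\gamma)$-Lipschitzian;*

*(b) $|\Delta(K)-d(K)|\le\gamma$, and $\Delta$ is $(1+\gamma)$-Lipschitzian.*

We call $\tilde s(K)$ a *regularized Steiner point* of $K$.

**Proof:** Let $\varepsilon\in(0,1]$. For $K\in\mathcal K$, $w\in K$ and $p\in\mathbb B$, put

$$E=\{(y,\langle p,y\rangle-4\tau):\ 0\le\tau\le\varepsilon,\ \ y\in(1+\tau)K-\tau w\}.$$

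This set is compact and convex, and $\pi E=(1+\varepsilon)K-\varepsilon w\subseteq3\mathbb B$. Define $\sigma_\varepsilon(p,K,w)=H(E)$, where $H$ is given by Theorem 3.2 for $m=n$ and this $\varepsilon$.

A point of $E$ with parameter $\tau$ has height at most $\sigma(p,K)-2\tau$. Hence $\operatorname{top}E=\sigma(p,K)$, and points of height at least $\operatorname{top}E-\varepsilon$ have $\tau\le\varepsilon/2$. In particular, $E[\varepsilon]\subseteq\operatorname{ri}\pi E$ if $w\in\operatorname{ri}K$.

Property (i) gives the first of the following estimates. The other two follow from (ii) by comparing points with the same $\tau$:

$$0\le\sigma_\varepsilon(p,K,w)-\sigma(p,K)\le\varepsilon,\tag{6}$$

$$|\sigma_\varepsilon(p,K,w)-\sigma_\varepsilon(p,K',w')|\le(1+\varepsilon)\big[(1+\varepsilon)d_{\rm H}(K,K')+\varepsilon\|w-w'\|\big],\tag{7}$$

$$\sigma_\varepsilon(p',K,w)-\sigma_\varepsilon(p,K,w)\le\sigma\big(p'-p,(1+\varepsilon)K-\varepsilon w\big).\tag{8}$$

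Suppose that $(K_j)$ is a regular perturbation of $K$ in $\mathcal K$, that $w\in\operatorname{ri}K$, and that $w_j\in K_j$ are such that $t_j^{-1}(w_j-w)$ converges. We claim that

$$t_j^{-1}\big(\sigma_\varepsilon(p,K_j,w_j)-\sigma_\varepsilon(p,K,w)\big)\quad\text{converges for every }p\in\mathbb B.\tag{9}$$

By (iii), it suffices to show that the corresponding sets $E_j$ form a regular perturbation of $E$. Condition (R1) is immediate. We check (R2) in the linear coordinates $(y,\tau)$, at a point $((1+\tau)x-\tau w,\tau)$ with $x\in K$. The difference quotient of $E_j$ at this point is the image of the convergent sequence of sets $t_j^{-1}(K_j-x)\times t_j^{-1}([0,\varepsilon]-\tau)$ under

$$(\xi,\theta)\longmapsto\Big((1+\tau+t_j\theta)\xi+\theta(x-w_j)-\tau\frac{w_j-w}{t_j},\ \theta\Big).$$

These maps converge uniformly on bounded sets to an affine bijection. On the sets in question $1+\tau+t_j\theta\ge1$, so bounded sequences of images have bounded preimages. The images therefore converge, and (9) follows.

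Now define

$$T_\varepsilon(K,w)=\frac1{1+\varepsilon}\Big[\frac1{\mathcal V}\int_\Sigma p\,\sigma_\varepsilon(p,K,w)\,\omega(dp)+\varepsilon w\Big].$$

By (8), $\sigma_\varepsilon(\cdot,K,w)$ is Lipschitzian on $\mathbb B$, and its gradient lies almost everywhere in $(1+\varepsilon)K-\varepsilon w$. By the divergence theorem, the first term in the brackets is the mean of this gradient over $\mathbb B$. Hence $T_\varepsilon(K,w)\in K$. By (6), $T_\varepsilon(K,w)\to s(K)\in\operatorname{ri}K$ as $\varepsilon\to0$.

Fix $\varepsilon$ with $2\varepsilon L_n<1$, and put

$$T(K,w)=\sum_{l=1}^\infty2^{-l}\,T_{\varepsilon/l}(K,w).$$

This is a convex combination of points of $K$, some of which lie in $\operatorname{ri}K$. Thus $T(K,w)\in\operatorname{ri}K$. From (1) and (7),

$$\|T(K,w)-T(K',w')\|\le(1+\varepsilon)L_n\,d_{\rm H}(K,K')+2\varepsilon L_n\|w-w'\|.\tag{10}$$

Let $\tilde s(K)$ be the unique fixed point of the contraction $T(K,\cdot):K\to K$. It belongs to $\operatorname{ri}K$. By (10), $\tilde s$ is Lipschitzian with constant $(1+\varepsilon)L_n/(1-2\varepsilon L_n)$, which gives (a) for small $\varepsilon$.

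Let $(K_j)$ be a regular perturbation of $K$ in $\mathcal K$, and put $w=\tilde s(K)$. For $v\in D(w)$, choose $w_j\in K_j$ with $t_j^{-1}(w_j-w)\to v$. By (7), (9) and dominated convergence, the limit

$$\Psi(v)=\lim_jt_j^{-1}(T(K_j,w_j)-w)$$

exists. By (10), it does not depend on the choice of $w_j$, and $\Psi$ has Lipschitz constant $2\varepsilon L_n<1$. The sequence $t_j^{-1}(\tilde s(K_j)-w)$ is bounded. Each of its cluster points $v$ belongs to $D(w)$, and (10) together with $T(K_j,\tilde s(K_j))=\tilde s(K_j)$ gives $\Psi(v)=v$. Since $\Psi$ has at most one fixed point, the sequence converges. So $\tilde s$ is r-differentiable.

Finally, let $P$ be a finite $\varepsilon$-net in $\mathbb B$, and put

$$\Delta(K)=\max_{p\in P}\big(-\sigma_\varepsilon(p,K,\tilde s(K))\big).$$

Since $d(K)=\max_{p\in\mathbb B}(-\sigma(p,K))$, estimate (6) gives $|\Delta(K)-d(K)|\le2\varepsilon$. By (7), $\Delta$ has Lipschitz constant at most $(1+\varepsilon)(1+\varepsilon+\varepsilon(L_n+\gamma))$. By (9), it is a finite maximum of r-differentiable functions, and is therefore r-differentiable. For small $\varepsilon$ we obtain (b). $\square$

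## 4 Measurability and Castaing Representations

We now construct a selector on $\mathcal C$ which chooses the origin whenever this is possible. A map $g$ on $\mathcal C$ is called homogeneous if $g(\lambda K)=\lambda g(K)$ for $\lambda>0$. We write

$$\operatorname{lip}g(K)=\limsup_{0<d_{\rm H}(K',K)\to0}\frac{\|g(K')-g(K)\|}{d_{\rm H}(K',K)}.$$

**Lemma 4.1** *There is a homogeneous function $\tilde d$ on $\mathcal C$ with $d\le\tilde d\le\frac65d$ which, at every $K$ with $d(K)>0$, is continuous and r-differentiable and satisfies $\operatorname{lip}\tilde d(K)\le\frac65$.*

**Proof:** Take $\Delta$ from Theorem 3.3 with a small $\gamma<1/4$, and put $\chi(v)=\min\{(v-\frac14)_+,\frac14\}$. Let $G(K)=\chi(\Delta(K\cap\mathbb B))$ if $d(K)<1$, and $G(K)=\frac14$ otherwise. Then

$$\chi(d(K)-\gamma)\le G(K)\le\chi(d(K)+\gamma).\tag{11}$$

By (11) and Lemma 2.2, $G$ is continuous. Define

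$$\tilde d(K)=\frac1\kappa\int_0^\infty G(K/\rho)\,d\rho,\qquad\kappa=\log\frac{1/2+\gamma}{1/4+\gamma}.$$

This function is homogeneous, and integration of (11) gives

$$d(K)\le\tilde d(K)\le\frac{d(K)}\kappa\log\frac{1/2-\gamma}{1/4-\gamma}.$$

For small $\gamma$ the last expression is at most $\frac65d(K)$.

Let $d(K)>0$ and let $K'$ be close to $K$. Denote the smaller and the larger of $d(K),d(K')$ by $d_-$ and $d_+$. By (11), the two integrands agree unless

$$\frac{d_-}{1/2+\gamma}\le\rho\le\frac{d_+}{1/4-\gamma}.$$

In this range $\rho>d_+$, and Lemma 2.2 gives

$$|G(K'/\rho)-G(K/\rho)|\le\frac{1+\gamma}{\rho}\,(1-d_+^2/\rho^2)^{-1/2}\,d_\rho(K,K').$$

Continuity of $\tilde d$ at $K$ follows. Since $\chi$ is piecewise affine, Lemma 2.3(a) and dominated convergence give r-differentiability. The same estimate yields

$$\operatorname{lip}\tilde d(K)\le\frac{1+\gamma}{\kappa\sqrt{1-(1/2+\gamma)^2}}\,\log\frac{1/2+\gamma}{1/4-\gamma}.$$

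As $\gamma\to0$, the right-hand side tends to $2/\sqrt3<6/5$. $\square$

**Theorem 4.2** *There is a homogeneous continuous map $S:\mathcal C\to\mathbb R^n$, r-differentiable at every $K\in\mathcal C$, such that for all $K,K'\in\mathcal C$*

$$S(K)\in K,\qquad\|S(K)\|\le3L_n^{1/3}d(K),\qquad\|S(K)-S(K')\|\le\Lambda_n\,d_{\rm H}(K,K').$$

**Proof:** Take $\tilde s$ from Theorem 3.3 with $\gamma=1/20$. For $\rho,R>d(K)$, put

$$s_\rho(K)=\rho\,\tilde s\big((K/\rho)\cap\mathbb B\big)\in K\cap\rho\mathbb B,\qquad W(K,R)=\frac1R\int_R^{2R}s_\rho(K)\,d\rho.$$

By Lemma 2.2, the integrand is continuous in $\rho$. Thus $W(K,R)\in K$ and $\|W(K,R)\|\le\frac32R$. Moreover, $W(K,\cdot)$ is continuously differentiable, with

$$\|\partial_RW(K,R)\|=R^{-1}\|2s_{2R}(K)-s_R(K)-W(K,R)\|\le\tfrac{13}2.\tag{12}$$

For $\rho>d_+=\max\{d(K),d(K')\}$, Lemma 2.2 also gives

$$\|s_\rho(K')-s_\rho(K)\|\le(L_n+\gamma)(1-d_+^2/\rho^2)^{-1/2}d_\rho(K,K').\tag{13}$$

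Let $M=(1+L_n^{2/3}/4)^{1/2}$, so that $1<M\le\frac{\sqrt5}2L_n^{1/3}$. Define

$$S(K)=W(K,M\tilde d(K))\quad\text{if }0\notin K,\qquad S(K)=0\quad\text{if }0\in K.$$

Then $S$ is homogeneous, $S(K)\in K$, and $\|S(K)\|\le\frac95Md(K)\le3L_n^{1/3}d(K)$.

Suppose first that $0\notin K$. For $K'$ close to $K$, put $R=M\tilde d(K)$ and $R'=M\tilde d(K')$. We have

$$S(K')-S(K)=\frac1{R'}\int_{R'}^{2R'}\big(s_\rho(K')-s_\rho(K)\big)\,d\rho+\big[W(K,R')-W(K,R)\big].$$

Continuity at $K$ follows from (12), (13) and Lemma 4.1. Along a regular perturbation, the first term divided by $t_j$ converges by Lemma 2.3(a), Theorem 3.3, (13) and dominated convergence. The second term divided by $t_j$ converges by Lemma 4.1 and the differentiability of $W(K,\cdot)$. Hence $S$ is r-differentiable at $K$. Since $R\ge Md(K)$, we also obtain

$$\begin{aligned}\operatorname{lip}S(K)&\le(L_n+\gamma)\frac M{\sqrt{M^2-1}}+\frac{13}2\cdot\frac65M\\&\le(L_n+\gamma)(1+2L_n^{-2/3})+8.73\,L_n^{1/3}\le\Lambda_n.\end{aligned}$$

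Suppose now that $0\in K$. The bound $\|S(K')\|\le3L_n^{1/3}d(K')$ gives continuity at $K$ and $\operatorname{lip}S(K)\le\Lambda_n$. Thus $S$ is continuous on all of $\mathcal C$. For a regular perturbation of $K$, homogeneity gives

$$t_j^{-1}(S(K_j)-S(K))=S(t_j^{-1}K_j)\longrightarrow S(D(0)).\tag{14}$$

So $S$ is r-differentiable in this case too.

Finally, let $d_{\rm H}(K,K')<\infty$, and put $K_\tau=\operatorname{cl}((1-\tau)K+\tau K')$ for $0\le\tau\le1$. By convexity, $d_{\rm H}(K_\tau,K_{\tau'})\le|\tau-\tau'|\,d_{\rm H}(K,K')$. The curve $\tau\mapsto S(K_\tau)$ has pointwise Lipschitz constant at most $\Lambda_nd_{\rm H}(K,K')$ at every point of $[0,1]$. It is therefore Lipschitzian with this constant. $\square$

From now on $F:X\rightrightarrows\mathbb R^n$ has nonempty closed convex images, and

$$f_z(x)=z+S(F(x)-z)\qquad(z\in\mathbb R^n).\tag{15}$$

If $X$ carries a $\sigma$-algebra, $F$ is called measurable when $\{x:F(x)\cap O\ne\emptyset\}$ is measurable for every open set $O$.

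**Theorem 4.3** *Each $f_z$ is a selection of $F$, and $f_z(x)=z$ whenever $z\in F(x)$. Moreover,*

$$F(x)=\operatorname{cl}\{f_z(x):z\in\mathbb Q^n\}\qquad\text{for every }x\in X.$$

*If $F$ is measurable, then all $f_z$ are measurable, and $\{f_z\}_{z\in\mathbb Q^n}$ is a Castaing representation of $F$.*

**Proof:** Theorem 4.2 gives $f_z(x)\in F(x)$ and $\|f_z(x)-z\|\le3L_n^{1/3}d(z,F(x))$. In particular, $f_z(x)\to y$ as $z\to y\in F(x)$. This proves the first two assertions.

By fact 1, the map $K\mapsto(d(y,K))_{y\in\mathbb Q^n}$ embeds $\mathcal C$ into a countable product of lines. If $F$ is measurable, so are all functions $d(y,F(\cdot))$. Hence $F$ is Borel measurable as a map into $\mathcal C$, and $f_z$ is its composition with a continuous map. $\square$

## 5 Regularity Properties of Multifunctions and Their Selections

Following [5], a map on a metric space is called Hölder\*- or Lipschitz\*-continuous at $\bar x$ if the corresponding inequality holds near $\bar x$ with one argument fixed at $\bar x$. The latter is the pointwise Lipschitz property mentioned in the introduction.

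**Theorem 5.1** *For all $x,x'\in X$,*

$$\sup_{z\in\mathbb R^n}\|f_z(x)-f_z(x')\|\le\Lambda_n\,d_{\rm H}(F(x),F(x')).$$

*In particular, let $X$ be a metric space. If $F$ is Hölder- or Hölder\*-continuous at $\bar x$ with constant $L$, then every $f_z$ has the same property, with the same order and neighborhood and with constant $\Lambda_nL$. If $F$ is continuous at $\bar x$ in the sense of Kuratowski–Painlevé, then every $f_z$ is continuous at $\bar x$.*

**Proof:** Translations preserve Hausdorff distances and convergence of sets. Apply Theorem 4.2 to (15). $\square$

**Remark 5.2** Przesławski and Yost [12] proved that every selector on the nonempty compact convex subsets of $\mathbb R^n$ has Lipschitz constant at least $L_n$, the constant of the Steiner point. Take this family of sets as $X$, and let $F(K)=K$. Then $F$ is $1$-Lipschitzian, and none of its selections has a constant below $L_n$. The best factor in Theorem 5.1, over all constructions, thus lies between $L_n$ and $\Lambda_n=L_n(1+O(n^{-1/3}))$. We do not determine its exact value.

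Now let $X$ be a normed space. The multifunction $F$ is *semi-differentiable* at $(\bar x,y)\in\operatorname{graph}F$ (Penot [11]) if

$$DF(\bar x,y;h)=\lim_{t\downarrow0,\ h'\to h}t^{-1}\big(F(\bar x+th')-y\big)$$

exists for every $h\in X$. If the limit exists with $h'=h$ fixed, it is denoted by $F'(\bar x,y;h)$, and $F$ is called directionally differentiable in the direction $h$. For single-valued maps the two limits define Hadamard and ordinary directional derivatives, respectively.

**Theorem 5.3** *Let $X$ be a normed space, let $F:X\rightrightarrows\mathbb R^n$ have nonempty closed convex images, and let $\bar x\in X$.*

*(a) Suppose that $F$ is Lipschitz\*-continuous at $\bar x$ or, more generally, that $d_\rho(F(x),F(\bar x))=O(\|x-\bar x\|)$ as $x\to\bar x$ for every $\rho>0$. Suppose also that $F$ is semi-differentiable at $(\bar x,y)$ for all $y\in\operatorname{bd}F(\bar x)$. Then every $f_z$ is Hadamard directionally differentiable at $\bar x$, and*

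$$f_z'(\bar x;h)\in DF(\bar x,f_z(\bar x);h)\qquad(h\in X).$$

*If $z\in F(\bar x)$, then $f_z'(\bar x;h)=S(DF(\bar x,z;h))$.*

*(b) Fix $h\in X$. Suppose that $d_\rho(F(\bar x+th),F(\bar x))=O(t)$ as $t\downarrow0$ for every $\rho>0$, and that $F'(\bar x,y;h)$ exists for all $y\in\operatorname{bd}F(\bar x)$. Then every $f_z$ is directionally differentiable at $\bar x$ in the direction $h$, and $f_z'(\bar x;h)\in F'(\bar x,f_z(\bar x);h)$.*

**Proof:** Let $t_j>0$, $t_j\to0$ and $h_j\to h$. Put $K=F(\bar x)$ and $K_j=F(\bar x+t_jh_j)$. The hypotheses of (a) give (R1), and they give (R2) at boundary points of $K$. At interior points, (R2) holds with limit $\mathbb R^n$ by fact 2.

Hence $(K_j-z)$ is a regular perturbation of $K-z$. By Theorem 4.2,

$$t_j^{-1}\big(f_z(\bar x+t_jh_j)-f_z(\bar x)\big)$$

converges. Interlacing two sequences $(t_j,h_j)$ shows that the limit depends only on $h$. The quotient belongs to $t_j^{-1}(K_j-f_z(\bar x))$, which proves the inclusion. The formula for $z\in F(\bar x)$ is (14). For (b), use the same argument with $h_j=h$. $\square$

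Theorems 4.3, 5.1 and 5.3 concern one and the same family of selections. We close this section by showing that the construction of [5] does not yield these results. There, a generalized Steiner point $\operatorname{St}_\alpha(K)$ is the mean of the maximizer of $\langle p,\cdot\rangle$ on $K$, where $p$ has a probability distribution $\alpha$ with a $C^1$-density on $\mathbb B$. The maximizer is unique for almost every $p$.

**Example 5.4** *Let $F(a,b)=\operatorname{conv}\{(1,a),(-1,-a),(0,b)\}$ for $(a,b)\in\mathbb R^2$. This multifunction is $1$-Lipschitzian, but the Lipschitz constants in every Castaing representation of $F$ by generalized Steiner selections are unbounded.*

**Proof:** The vertices are $1$-Lipschitzian functions of $(a,b)$, and hence so is $F$. For $b>0$, let $N_b=\{p\in\mathbb B:|p_1|\le bp_2\}$. The second coordinate of $\operatorname{St}_\alpha(F(0,b))$ is $b\,\alpha(N_b)$. The representation must approximate the vertex $(0,b)$, so it uses a measure with $\alpha(N_b)>3/4$.

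The first coordinate of $\operatorname{St}_\alpha(F(\pm b,0))$ is $2\alpha\{p_1\pm bp_2>0\}-1$. These two numbers differ by $2(\alpha(N_b)-\alpha(-N_b))>1$. The Lipschitz constant of this selection is therefore at least $1/(2b)$, and $b$ is arbitrary. $\square$

**Example 5.5** *There is a Lipschitzian multifunction $F:\mathbb R\rightrightarrows\mathbb R^2$ with compact convex images, semi-differentiable at every point of its graph, whose Steiner selection $s(F(\cdot))$ is not directionally differentiable at $0$.*

**Proof:** Put $\ell_k=4^{-k^2}$, and start with the interval $[0,1]$ of level $0$. From each interval of level $k-1$, remove an open middle gap of level $k$, leaving two intervals of level $k$ and length $\ell_k$. Let $c$ be the associated Cantor function, which increases by $2^{-k}$ on each interval of level $k$. Put $g(u)=\int_0^uc$.

For an interval $J$ of level $k-1$, let $m_J$ be its midpoint and $q_J=c(m_J)$. Define a convex function $g_k$ on $[0,1]$ by $g_k(0)=0$ and the following slopes. On the left and right halves of each such $J$, the slopes are $q_J-2^{-k-1}$ and $q_J+2^{-k-1}$. Elsewhere the slope is $c$.

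The function $g-g_k$ is $2^{-k-1}$-Lipschitzian. By the symmetry of $c$, it vanishes outside the intervals $J$ and at the endpoints of all intervals of level $k$. On each gap of level $k$ it is a tent function of height

$$t_k=2^{-k-2}(\ell_{k-1}-2\ell_k)\ge2^{-k-3}\ell_{k-1}.$$

Outside the gaps of level $k$ we have $|g-g_k|\le2^{-k-2}\ell_k=o(t_k)$. Also, $|g-g_k|\le t_k$ everywhere, and $t_{k+1}\le t_k/4$.

Let $\lambda_k$ be the tent function supported on $[t_k/2,2t_k]$ with peak $\lambda_k(t_k)=1$. Define

$$G(x,u)=g(u)+\sum_{k\ge1}\lambda_k(x)(g_k(u)-g(u)),$$

$$F(x)=\{(u,v):0\le u\le1,\ G(x,u)\le v\le1\}.$$

At most one summand is nonzero for each $x$. Thus $G(x,\cdot)$ is convex, $G\le1/2$, and $G$ and $F$ are Lipschitzian.

For $x\ne0$ the sum is locally finite, so $G$ is directionally differentiable at $(x,u)$. A fixed $u$ lies in a gap of at most one level, and hence $g_k(u)-g(u)=o(t_k)$. The Lipschitz constants of $g_k-g$ tend to zero, so

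$$G(th,u+t\xi)=g(u+t\xi)+o(t)\qquad(t\downarrow0)$$

for every feasible direction $(h,\xi)$. Therefore the Lipschitz function $G$ is Hadamard directionally differentiable everywhere on $\mathbb R\times[0,1]$. It follows that $DF(x,(u,v);h)$ exists. It consists of the pairs $(\xi,\zeta)$ with $\xi$ tangent to $[0,1]$ at $u$, subject to $\zeta\ge G'((x,u);(h,\xi))$ if $v=G(x,u)$, and to $\zeta\le0$ if $v=1$.

Write $g^*(q)=\max_{0\le u\le1}(qu-g(u))$, and define $g_k^*$ likewise. The support function of $F(x)$ on the upper half-circle does not depend on $x$. Parametrizing the lower half-circle by $(q,-1)/\sqrt{1+q^2}$, we find for the second coordinate of the Steiner point

$$\big[s(F(t_k))-s(F(0))\big]_2=-\frac1\pi\int_{\mathbb R}\frac{g_k^*(q)-g^*(q)}{(1+q^2)^2}\,dq.$$

We have $g_k^*-g^*\ge-2^{-k-2}\ell_k$ everywhere. If $|q-q_J|\le2^{-k-3}$, the maximum defining $g^*(q)$ is attained in $J$, and

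$$g^*(q)\le qm_J-g(m_J)+\tfrac12|q-q_J|\ell_{k-1}\le qm_J-g(m_J)+\tfrac12t_k\le g_k^*(q)-\tfrac12t_k.$$

These values of $q$ fill $2^{k-1}$ disjoint subintervals of $[0,1]$ of total length $1/8$. Hence

$$\limsup_{k\to\infty}\ t_k^{-1}\big[s(F(t_k))-s(F(0))\big]_2\le-\frac1{64\pi}.$$

On the other hand, $F(2t_k)=F(0)$ for all $k$. The right derivative of $s(F(\cdot))$ at $0$ does not exist. $\square$

## 6 Asymptotic Behavior of Random Selections

We use the following delta-theorem of Shapiro [17]. Let $X$ be a separable Banach space, and let $f:X\to\mathbb R^N$ be Borel measurable and Hadamard directionally differentiable at $\bar x$. If $t_j\downarrow0$ and random elements $x_j$ of $X$ satisfy

$$t_j^{-1}(x_j-\bar x)\xrightarrow{D}h,\tag{16}$$

then $t_j^{-1}(f(x_j)-f(\bar x))\xrightarrow{D}f'(\bar x;h)$. Here $\xrightarrow{D}$ stands for convergence in distribution.

In [5], this theorem is applied to generalized Steiner selections, with solution sets of stochastic programs in view. Our representation gives a joint limit law without polyhedrality, and a tail bound which holds for all selections at once.

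**Corollary 6.1** *Let $X$ be a separable Banach space, and let $F:X\rightrightarrows\mathbb R^n$ be Borel measurable with nonempty closed convex images. Suppose that $F$ is Lipschitz\*-continuous at $\bar x$ with constant $L$, and semi-differentiable at $(\bar x,y)$ for all $y\in\operatorname{bd}F(\bar x)$. If (16) holds, then*

$$\Big(t_j^{-1}\big(f_z(x_j)-f_z(\bar x)\big)\Big)_{z\in\mathbb Q^n}\xrightarrow{D}\big(f_z'(\bar x;h)\big)_{z\in\mathbb Q^n}$$

*in the product topology, and $f_z'(\bar x;h)\in DF(\bar x,f_z(\bar x);h)$. Moreover, for every $r>0$,*

$$\limsup_{j\to\infty}P\Big(\sup_{z\in\mathbb Q^n}\|f_z(x_j)-f_z(\bar x)\|\ge rt_j\Big)\le P(\Lambda_nL\|h\|\ge r).$$

**Proof:** By Theorems 4.3 and 5.3, the delta-theorem applies to every finite tuple of selections. In a countable product of Euclidean spaces, convergence of all finite-dimensional distributions implies convergence in distribution. The inclusion is part of Theorem 5.3.

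By (16), $x_j\to\bar x$ in probability. Theorem 5.1 shows that, with probability tending to one, the supremum is at most $\Lambda_nL\|x_j-\bar x\|$. The last assertion now follows from (16) and the portmanteau theorem. $\square$
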